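# Tight Bounds on Pointer Moves in Maximum Margin Interval Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin interval trees are trained with a dynamic program that follows the minimum of a growing sum of hinge losses by moving a pointer. With the squared hinge loss, Drouin, Hocking and Laviolette bounded the number of moves on $n$ examples by $O(n^2)$, observed $O(n)$ in experiments, and left the average case open. We give matching upper and lower bounds. If the breakpoints of the losses are sampled from a fixed distribution with bounded support and bounded density, then with high probability every order of the examples takes $O(n\log n)$ moves. This cannot be improved: a simple distribution of this kind, sorted by a feature, forces $\Omega(n\log n)$ moves in expectation. For arbitrary intervals longer than twice the margin, with distinct breakpoints and in uniformly random order, the largest possible expected number of moves is $(\sqrt{2\pi/27}+o(1))\,n^{3/2}$. Without the condition on lengths, it is quadratic.

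## 1 Introduction

In *interval regression*, each example is labeled with a range of acceptable values, and a prediction is penalized for leaving that range. Such labels occur in survival analysis and in the learning of changepoint penalties (Rigaill et al., 2013). The maximum margin interval trees (MMIT) of Drouin et al. (2017) fit them with a regression tree and a hinge loss.

To split a leaf, MMIT sorts the examples by a feature and minimizes the loss of every prefix and suffix. Its solver stores the breakpoints of the losses in sorted order, with a pointer to the piece that contains the minimum. Under the linear hinge loss, each new loss moves the pointer at most once. Under the squared hinge loss, the pointer may travel much further, and the proved running time is $O(n^2)$.

Drouin et al. measured a constant number of moves per limit on average. They expected that some regularity of the data distribution would explain this, and proposed the average-case analysis as future work. In this work, we determine how far their quadratic bound can be lowered, and which assumptions each improvement needs.

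### 1.1 Contributions and organization

Section 3 describes the solver and two assumptions. A distribution is *$\kappa$-regular* if its breakpoints lie in a bounded range and have density at most $\kappa$ times the uniform density. An example is *wide* if its interval is longer than twice the margin. As in the analysis of Drouin et al., breakpoints are assumed distinct.

Our first contribution is the set of upper bounds in Section 4. Our second is Section 5, where we construct data that match each of them. The table gives the resulting worst-case expected number of moves for the squared hinge loss. Its first row is for $\kappa\ge2$ and large $n\ge\kappa^4$.

| | Uniformly random order, wide examples | Arbitrary order |
|---|---|---|
| Sample from a $\kappa$-regular distribution | $\Theta(\kappa n)$ | $\Theta(\kappa n\log n)$ |
| Arbitrary data | $(\sqrt{2\pi/27}+o(1))\,n^{3/2}$ | $\Theta(n^2)$ |

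Regularity therefore gives log-linear time, however the features depend on the labels. It does not give a constant number of moves per limit. Section 6 discusses the scope of these results.

## 2 Related work

The closest work is Drouin et al. (2017), whose $O(n^2)$ bound is, to our knowledge, the only previous bound for this solver with the squared hinge loss. Nguyen and Hocking (2025) compare MMIT and its ensembles with other methods empirically. Hocking (2024) analyzes the number of candidate splits in binary segmentation, which is a separate part of the training cost.

Following an optimum as examples are added is also the principle of incremental support vector machines (Cauwenberghs and Poggio, 2001). Gärtner et al. (2012) gave exponential lower bounds for a different path, obtained by varying a regularization parameter.

Pointer moves correspond to sign changes of partial sums. Erdős and Hunt (1953) bounded the expected number of sign changes of a continuous symmetric random walk by $O(\sqrt n)$. Siegmund-Schultze and von Weizsäcker (2007) obtained this order for every fixed step distribution. We need to treat up to $2n$ coupled sums, whose terms also determine the levels being crossed.

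Several of our tools are borrowed. Lemma 3 is the standard bound on the influences of a unate function (O'Donnell, 2014). The separation of large weights from a nearly Gaussian remainder in Lemma 4 follows the theory of threshold functions (Servedio, 2007). Theorem 1(b) uses backwards analysis (Seidel, 1993).

## 3 Problem

### 3.1 Scanning a feature

Example $i$ has a target interval $(\underline y_i,\overline y_i)$, whose limits may be infinite. Given a margin $\epsilon\ge0$, let $l_i=\underline y_i+\epsilon$ and $u_i=\overline y_i-\epsilon$. A finite $l_i$ gives a *lower hinge* $(l_i-z)_+^2$, and a finite $u_i$ gives an *upper hinge* $(z-u_i)_+^2$. The finite $l_i$ and $u_i$ are the *breakpoints*. We assume throughout that they are pairwise distinct (almost surely, when they are random).

Half the derivative of the loss of example $i$ is
$$g_i(z)=(z-u_i)_+-(l_i-z)_+ .$$
For a set $A$ of examples, or of individual hinges, let $S_A$ be half the derivative of the total loss. This function is continuous and nondecreasing. Its slope at $z$ is the number of *active* hinges, that is, hinges that are positive at $z$. The rightmost minimizer of the loss is
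$$\mu(A)=\sup\{z:S_A(z)\le0\},$$
which is $+\infty$ when there is no upper hinge. Hence
$$b<\mu(A)\iff S_A\le0\text{ on some interval }(b,b+\eta),\ \eta>0. \tag{1}$$
In particular, $b<\mu(A)$ holds if $S_A(b)<0$ and fails if $S_A(b)>0$.

A *scan* takes the examples in some order and inserts their hinges one at a time, the lower hinge first. After each insertion, the pointer walks, one piece per move, until the breakpoints on its left are exactly those smaller than $\mu$. Let $N$ be the total number of moves. The scan takes $O(N+n\log n)$ time.

We say that an insertion *crosses* a previously inserted breakpoint $b$ if it changes the truth value of $b<\mu$. Let $X$ be the total number of crossings. The pointer passes over each crossed breakpoint, and possibly over the new one, so
$$X\le N\le X+2n\le 2n^2+2n. \tag{2}$$

### 3.2 Assumptions on the data

An example is **wide** if $l_i<u_i$. This always holds for one-sided intervals, and for all intervals when $\epsilon=0$.

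For $\kappa\ge1$, a distribution of $(l,u)$ is **$\kappa$-regular** if its finite breakpoints lie in an interval of some length $R$, and
$$\Pr(l\in I)\le\kappa|I|/R,\qquad \Pr(u\in I)\le\kappa|I|/R$$
for every bounded interval $I$.

A *uniformly random order* is chosen independently of the intervals. It arises, for instance, when a sample is sorted by a continuous feature that is independent of the labels.

**Observation 1.** If example $i$ is wide, then at most one of its hinges is nonzero just to the right of any given point $b$. By (1), inserting this example crosses an earlier breakpoint $b$ at most once. It does so exactly when the truth value of $b<\mu$ differs before and after the whole example is inserted. It never crosses its own breakpoints.

## 4 Complexity analysis

### 4.1 Definitions and standard tools

Let $\mathcal H_k=\sum_{j=1}^k1/j$. When all breakpoints lie in $[0,R]$, put $\nu(A)=\min(\mu(A),R)\in[0,R]$. Then $S_A\le0$ on $[0,\nu(A)]$. If $\nu(A)<R$, then $S_A$ is zero at $\nu(A)$ and positive to its right.

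We use four classical facts (Mitzenmacher and Upfal, 2005, for the first; Petrov, 1975, for the others). In the second and third, the $\xi_i$ are independent Bernoulli variables with a fixed mean $\tau\in(0,1)$.

- *Chernoff.* A sum $Z$ of independent indicators satisfies $\Pr(Z\ge r)\le2^{-r}$ for $r\ge6\,\mathbf EZ$.
- *Kolmogorov–Rogozin.* If $|a_i|\ge w>0$ for $i\le m$, and $L\ge1$, then $\sum_{i\le m}a_i\xi_i$ lies in any given interval of length $Lw$ with probability $O_\tau(L/\sqrt m)$.
- *Berry–Esseen.* If $Y=\sum a_i(\xi_i-\tau)$ has variance $\sigma^2>0$, then the distribution function of $Y/\sigma$ is uniformly within $O(\max|a_i|/\sigma)$ of the standard normal one.
- *Local limit theorem.* A sum of $s$ i.i.d. variables with mean zero, variance $\sigma^2$ and bounded density has density $(2\pi\sigma^2s)^{-1/2}(e^{-x^2/(2\sigma^2s)}+o(1))$, uniformly in $x$. For integer-valued variables of maximal span one, the same formula gives the probability of the integer $x$.

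### 4.2 Regular distributions

We first bound the distance traveled by the minimizer. Both lemmas are deterministic.

**Lemma 1.** Insert any sequence of hinges with breakpoints in $[0,R]$, at most $m$ of which are lower hinges. The total distance traveled by $\nu$ is at most $R(2\mathcal H_m+1)$.

*Proof.* Only a lower hinge can increase $\nu$. The total decrease exceeds the total increase by at most $R$, so it suffices to bound the total increase by $R\mathcal H_m$.

Let $L(z)$ be the number of inserted lower breakpoints greater than $z$, and define
$$\Psi=\int_0^R\mathcal H_{L(z)}\,dz .$$
This potential starts at zero, never decreases, and is at most $R\mathcal H_m$.

Suppose a lower hinge with breakpoint $l$ moves $\nu$ to $\nu'>\nu$. Let $S$ and $L$ refer to the time before the insertion, and put $k=L(\nu')$. We have $S(\nu)=0$ and $0<S(\nu')\le l-\nu'$. On $(\nu,\nu')$, at least $k$ lower hinges are active. At least one upper hinge is also active, because $S>0$ there. Hence
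$$(k+1)(\nu'-\nu)\le l-\nu' .$$
For $z\in(\nu',l)$ we have $L(z)\le k$, so the insertion raises $\mathcal H_{L(z)}$ by at least $1/(k+1)$. Thus $\Psi$ grows by at least $\nu'-\nu$. ∎

**Lemma 2.** For any set $B$ of examples with breakpoints in $[0,R]$,
$$\sum_{i\in B}|\nu(B)-\nu(B\setminus i)|\le2R .$$

*Proof.* Write $\nu=\nu(B)$ and $\nu_i=\nu(B\setminus i)$. Note that $|g_i|\le R$ on $[0,R]$.

Suppose $\nu_i<\nu$. Then $0<S_{B\setminus i}(\nu)\le-g_i(\nu)\le R$, so $i$ is one of the $k$ examples with $l_j>\nu$. On $(\nu_i,\nu)$, the function $S_{B\setminus i}$ is positive, so it has an active upper hinge in addition to at least $k-1$ active lower hinges. Since $S_{B\setminus i}(\nu_i)=0$, we get $k(\nu-\nu_i)\le R$. These indices contribute at most $R$ in total.

Suppose $\nu_i>\nu$. On $(\nu,\nu_i]$ we have $S_B>0\ge S_{B\setminus i}$, hence $g_i>0$. So $i$ is one of the $k'$ examples with $u_j\le\nu$. Since $S_B(\nu)=0$,
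$$k'(\nu_i-\nu)\le S_B(\nu_i)\le g_i(\nu_i)\le R .$$
These indices also contribute at most $R$. ∎

**Theorem 1.** Draw $n\ge3$ intervals independently from a $\kappa$-regular distribution.

(a) With probability at least $1-n^{-3}$, every order of the examples gives $N=O(\kappa n\log n)$.

(b) If the examples are almost surely wide, a uniformly random order gives $\mathbf EN\le(4\kappa+2)n$.

*Proof.* Translate the range to $[0,R]$.

(a) By (2), we may assume $\kappa\le n$. Put $\Lambda=\ln n$, and divide $[0,R]$ into $K=\lceil\kappa n/\Lambda\rceil\le n^2$ equal cells. Each cell contains at most $\Lambda$ breakpoints of each type in expectation. By Chernoff's bound, all cells contain at most $18\Lambda$ breakpoints, except with probability $2n^2e^{-6\Lambda}\le n^{-3}$.

An insertion that moves $\nu$ by $\Delta$ crosses breakpoints in at most $K\Delta/R+2$ cells. There are at most $2n$ insertions, so Lemma 1 gives, for every order,
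$$X\le18\Lambda\big(K(2\mathcal H_n+1)+4n\big)=O(\kappa n\log n). \tag{3}$$

(b) We may scan in the order of sampling. Fix $t\ge2$, and let $A=\{2,\dots,t-1\}$ and $B=A\cup\{t\}$. The function $g_1$ vanishes just to the right of $l_1$. By (1) and Observation 1, example $t$ can therefore cross $l_1$ only if $l_1$ lies between $\nu(A)$ and $\nu(B)$. These two values are independent of example 1. By exchangeability and Lemma 2, the crossing has probability at most
$$\frac\kappa R\,\mathbf E|\nu(B)-\nu(A)|\le\frac{2\kappa}{t-1}.$$

For the upper breakpoint, $u_1<\mu(A\cup\{1\})$ holds exactly when $S_A(u_1)<0$, and likewise for $B$. This says that $u_1$ is smaller than the *leftmost* minimizer. Lemma 2 applied to the reflected data gives the same bound $2\kappa/(t-1)$.

Summing over the $t-1$ earlier examples shows that example $t$ makes at most $4\kappa$ crossings in expectation. Now apply (2). ∎

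By (2), the bound in (a) also holds in expectation. It extends to the nodes of a tree, although these are selected using the labels.

**Corollary 1.** Draw $n\ge3$ i.i.d. examples with $p$ features. Suppose the conditional distribution of the interval given the features is always $\kappa$-regular, with a common range and $\kappa\le n$. Fix $h\ge0$. With probability at least $1-n^{-3}$, every scan of a node of depth at most $h$ that contains $m$ examples makes $O\big(m[\kappa\log n+(h+1)\log(np)]\big)$ moves.

*Proof.* Condition on the features. At most $(3np)^h$ nonempty subsets are defined by $h$ or fewer threshold rules. For each, repeat the proof of (a) with $\Lambda=(h+1)\ln(3np)$ and $K=\lceil\kappa m/\Lambda\rceil$. The total failure probability is at most $(3np)^h\,2n^2e^{-6\Lambda}\le n^{-3}$. The bound (3), with $m$ in place of $n$, is $O(\kappa m\log n+\Lambda m)$. ∎

### 4.3 Arbitrary data in random order

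We now fix any $n$ wide examples and order them by independent uniform arrival times in $(0,1)$. At time $\tau$, the indicators $\xi_i$ of the examples already present are independent Bernoulli variables with mean $\tau$. Put $q=\tau(1-\tau)$ and $S(z)=\sum_i\xi_ig_i(z)$.

For a breakpoint $b$ belonging to example $o$, define
$$f_b(\xi)=I\big[\,b<\mu(\{o\}\cup\{i:\xi_i=1\})\,\big].$$
Since $g_o(b)=0$, we have $f_b=1$ when $S(b)<0$, and $f_b=0$ when $S(b)>0$. By (1), $f_b$ is nondecreasing in $\xi_i$ if $l_i>b$, and nonincreasing otherwise. A function that is monotone in each coordinate in this sense is called *unate*. Since the breakpoints are distinct, $f_b$ does not depend on $\xi_i$ when $g_i(b)=0$.

For a set $T$ of examples, let
$$\operatorname{Inf}_T(f)=\sum_{i\in T}\Pr(\text{flipping }\xi_i\text{ changes }f).$$
We omit $T$ when it contains all examples. If example $i\ne o$ arrives at time $\tau$, it crosses $b$ exactly when $o$ is present and flipping $\xi_i$ changes $f_b$. These two events are independent, so
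$$\mathbf EX=\int_0^1\tau\sum_b\operatorname{Inf}(f_b)\,d\tau . \tag{4}$$

**Lemma 3.** Let $f$ be a unate function of at most $n$ coordinates, with values in $\{0,1\}$.

(a) For any $\tilde f$ that does not depend on the coordinates in $T$,
$$\operatorname{Inf}_T(f)\le\sqrt{|T|/q}\;\big(\mathbf E(f-\tilde f)^2\big)^{1/2}.$$
In particular, $\operatorname{Inf}_T(f)\le\frac12\sqrt{|T|/q}$.

(b) For fixed $\tau$, we have $\operatorname{Inf}_T(f)\le\sqrt{|T|/(2\pi q)}+o(\sqrt n)$, uniformly in $f$ and $T$.

*Proof.* Let $\sigma_i=\pm1$ be the direction of monotonicity in coordinate $i$, and let $W=\sum_{i\in T}\sigma_i(\xi_i-\tau)$. Conditioning on all coordinates but one gives
$$q\operatorname{Inf}_T(f)=\mathbf E[fW]=\mathbf E[(f-\tilde f)W].$$
Since $\mathbf EW^2=q|T|$, part (a) follows from Cauchy–Schwarz, with $\tilde f=1/2$ for the last claim.

For (b), use $\mathbf E[fW]\le\mathbf EW_+$. By the central limit theorem and uniform integrability, $\mathbf EW_+\sim\sqrt{q|T|/(2\pi)}$ as $|T|\to\infty$, uniformly in the signs. ∎

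Lemma 3 already gives the order $n^{3/2}$. The sharp constant comes from a trade-off: the examples whose breakpoints are crossed often have almost no influence on those crossings.

**Lemma 4.** For fixed $\tau$, uniformly over all sets of $n$ wide examples,
$$\sum_b\operatorname{Inf}(f_b)\le\Big(\frac4{3\sqrt3}+o(1)\Big)\frac{n^{3/2}}{\sqrt{2\pi q}} .$$

*Proof.* Implied constants may depend on $\tau$, but not on the data. Put $\lambda=n^{1/100}$, $\rho=n^{1/10}$ and $m=\lceil\sqrt n\rceil$. By Lemma 3(a), every influence below is $O(\sqrt n)$.

*Step 1: fixing the large terms.* Set aside each breakpoint $b$ at which fewer than $m$ examples have $g_i(b)\ne0$. It has $\operatorname{Inf}(f_b)=O(\sqrt m)$, so these breakpoints contribute $o(n^{3/2})$. Among the remaining ones, in sorted order, *mark* the first, the last, and every $\lceil n/\lambda\rceil$-th. There are $O(\lambda)$ marks.

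For a mark $z$, let $H_z$ consist of $m$ examples with the largest values of $|g_i(z)|$, and let $w_z>0$ be the least of these values. Let $H=\bigcup_zH_z$, and let $G$ be its complement. Since $|H|=O(\lambda m)=o(n)$, we have $\operatorname{Inf}_H(f_b)=o(\sqrt n)$ for all $b$. It remains to bound $\sum_b\operatorname{Inf}_G(f_b)$, which we do conditionally on $\xi_H=(\xi_i)_{i\in H}$.

Define
$$M(z)=\mathbf E[S(z)\mid\xi_H],\qquad v_z^2=\sum_{i\in G}g_i(z)^2 .$$
The function $M$ is nondecreasing. The conditional variance of $S(z)$ is $qv_z^2$, and $|g_i(z)|\le w_z$ for $i\in G$ at every mark. Call a mark *low* if $M(z)<-\lambda v_z$, *high* if $M(z)>\lambda v_z$, and *open* otherwise.

A mark with $v_z\le\rho w_z$ can be open only if $|M(z)|\le\lambda\rho w_z$. The Kolmogorov–Rogozin inequality, applied to the coordinates in $H_z$, bounds the probability of this by $O(\lambda\rho/\sqrt m)$. Thus, except with probability $O(\lambda^2\rho/\sqrt m)=o(1)$,
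$$v_z>\rho w_z\quad\text{at every open mark }z. \tag{5}$$
The exceptional values of $\xi_H$ contribute $o(n^{3/2})$. Fix a value that satisfies (5). All further probabilities are conditional on it.

*Step 2: locating the crossings.* If $b\le z$ for a low mark $z$, then Chebyshev's inequality gives
$$\Pr(f_b=0)\le\Pr(S(z)\ge0)\le\lambda^{-2}.$$
Lemma 3(a) with $\tilde f=1$ gives $\operatorname{Inf}_G(f_b)=O(\sqrt n/\lambda)$. The same holds, with $\tilde f=0$, if $b\ge z$ for a high mark $z$.

Since $M$ is nondecreasing, every low mark precedes every high mark. Consider the marks that come after all low marks and before all high marks. They are open. If there are none, the preceding bound covers all but $O(n/\lambda)$ of the remaining breakpoints, and the sum is $o(n^{3/2})$.

Otherwise, let $z\le z'$ be the first and last of these marks. For the same reason, the breakpoints outside $[z,z']$ contribute $o(n^{3/2})$.

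*Step 3: the examples with a breakpoint in $[z,z']$ have little influence there.* Put $d_i=g_i(z')-g_i(z)\ge0$ and $v=\max(v_z,v_{z'})>0$. Both marks are open, so by (5),
$$\tau\sum_{i\in G}d_i\le M(z')-M(z)\le2\lambda v,\qquad \max_{i\in G}d_i\le w_z+w_{z'}\le\frac{2v}\rho .$$
Multiplying these bounds gives
$$\sum_{i\in G}d_i^2=O(\lambda v^2/\rho). \tag{6}$$

Choose $z^*\in\{z,z'\}$ with $v_{z^*}=v$, and put $a_i=g_i(z^*)$. Then $|a_i|\le v/\rho$ for $i\in G$.

Let $T$ be the set of examples in $G$ with a breakpoint in $[z,z']$. For $i\in T$, the monotone function $g_i$ has a zero in this interval, so $|g_i|\le d_i$ throughout it. For every $i$, we also have $|g_i-a_i|\le d_i$ throughout it. Hence, for $b\in[z,z']$,
$$S(b)=M(b)+Y+Z_b,\qquad Y=\sum_{i\in G\setminus T}a_i(\xi_i-\tau),$$
where $Z_b$ has mean zero and variance at most $\sum_{i\in G}d_i^2$. Moreover, (6) gives
$$\operatorname{Var}Y=q\Big(v^2-\sum_{i\in T}a_i^2\Big)=(1-o(1))\,qv^2 .$$

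The Berry–Esseen and Chebyshev inequalities now yield
$$\Pr\big(|M(b)+Y|\le v/\lambda\big)=O(1/\lambda+1/\rho),\qquad \Pr\big(|Z_b|>v/\lambda\big)=O(\lambda^3/\rho).$$
Both bounds are $o(1)$. Outside these two events, $f_b$ equals $\tilde f=I[M(b)+Y<0]$, which does not depend on the coordinates in $T$. Lemma 3(a) gives $\operatorname{Inf}_T(f_b)=o(\sqrt n)$.

*Step 4: counting.* Applying Lemma 3(b) to $G\setminus T$, we obtain
$$\operatorname{Inf}_G(f_b)\le\sqrt{\frac{n-|T|}{2\pi q}}+o(\sqrt n)$$
for every breakpoint $b\in[z,z']$. There are at most $2|T|+2|H|$ such breakpoints. Finally, $2|T|\sqrt{n-|T|}\le\frac4{3\sqrt3}n^{3/2}$, the maximum being at $|T|=2n/3$. ∎

**Theorem 2.** For any $n$ wide examples in uniformly random order,
$$\mathbf EN\le\frac\pi2\,n^{3/2}+2n\qquad\text{and}\qquad \mathbf EN\le\Big(\sqrt{\frac{2\pi}{27}}+o(1)\Big)n^{3/2},$$
where the $o(1)$ term depends only on $n$.

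*Proof.* By Lemma 3(a), the integrand in (4) is at most $n^{3/2}\tau/\sqrt q$. Since $\int_0^1\tau/\sqrt q\,d\tau=\pi/2$, the first bound follows from (2).

Now take any sequence of data sets with $n\to\infty$. The same dominating function allows us to apply the reverse Fatou lemma. By Lemma 4,
$$\limsup_{n\to\infty}\frac{\mathbf EX}{n^{3/2}}\le\frac4{3\sqrt3}\cdot\frac1{\sqrt{2\pi}}\cdot\frac\pi2=\sqrt{\frac{2\pi}{27}} .\qquad∎$$

## 5 Results on constructed data sets

We specify examples by their pairs $(l,u)$. A wide example can be realized with any margin.

### 5.1 Regular data can force a logarithmic number of moves per example

A *clean* example is $(-\infty,u)$ with $u>0$, so predicting zero costs nothing. A *noisy* example is $(-\infty,-V)$ or $(V,\infty)$ with equal probability, where $V$ is uniform on $[1,2]$. For $0<z<1$, a noisy example has $g(z)=z+\zeta$, where $\zeta=\pm V$ is symmetric and has bounded density.

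**Lemma 5.** There are absolute constants $c_0>0$ and $s_0\ge4$ with the following property. Suppose that $s\ge s_0$ independent noisy examples and a fixed set of clean examples have been inserted. Suppose that $k$ of the clean breakpoints are at most $s^{-1/2}$. Then one more independent noisy example makes at least $c_0\min(k,s)/\sqrt s$ crossings in expectation.

*Proof.* Let $z$ be one of the $\min(k,s)$ smallest clean breakpoints. At most $s$ clean hinges are active at $z$, and each contributes at most $z$. Thus
$$S(z)=a+\zeta_1+\dots+\zeta_s,\qquad 0\le a\le2sz\le2\sqrt s ,$$
where $a$ is fixed. By the local limit theorem, $0<S(z)<1/2$ with probability $\Omega(1/\sqrt s)$.

Independently, with probability $1/2$, the next example adds at most $z-1\le-1/2$ to $S(z)$. This makes $S(z)$ negative, so $z$ is crossed. Sum over $z$. ∎

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ such that the following hold for i.i.d. samples of $n\ge n_0$ examples. All the intervals involved are one-sided.

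(a) For every $\kappa\ge2$, there is a joint distribution of a feature and an interval that does not depend on $n$ and is $\kappa$-regular both marginally and given the feature. When $n\ge\kappa^4$, the scan in increasing order of the feature has $\mathbf EN\ge c\,\kappa n\log n$.

(b) Let $F$ be a continuous distribution function with $F(0)=0$ and $F(1)=1$. Let each example be, with equal probability, noisy or clean with $u\sim F$. In uniformly random order,
$$\mathbf EN\ge c\,n^{3/2}F(n^{-1/2}).$$

*Proof.* (a) Let the feature $x$ be uniform on $[0,1]$. If $x\le1/2$, the example is clean, with $u$ uniform on $(0,4/\kappa)$. Otherwise it is noisy. Both conditional distributions are $\kappa$-regular on $[-2,2]$, and so is their mixture. The scan inserts all the clean examples first.

Fix an integer $s$ with $n^{5/6}\le s\le n/4$. Then $s\ge\kappa^2$ and $s^{3/2}\ge\kappa n$. The number $k$ of clean breakpoints at most $s^{-1/2}$ is binomial, with mean $\kappa n/(8\sqrt s)\ge\sqrt n/2$.

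By Chebyshev's inequality, with probability at least $1/2$, there are more than $n/4$ noisy examples and $k\ge\kappa n/(16\sqrt s)$. In that case $\min(k,s)\ge\kappa n/(16\sqrt s)$ as well.

Condition on the features and the clean examples, and apply Lemma 5. The $(s+1)$-st noisy example contributes at least $c_0\kappa n/(32s)$ to $\mathbf EX$. The sum of $1/s$ over the allowed range is $\frac16\ln n-O(1)$, which proves (a).

(b) Fix $t$ with $n/2\le t<n$, and condition on which of the first $t$ examples are noisy. With probability at least $1/2$, their number $s$ lies in $[t/3,2t/3]$.

Let $k'$ count the clean breakpoints among these examples that are at most $n^{-1/2}$. In the notation of Lemma 5, $k'\le k$. Also $k'\le t-s\le2s$, so $\min(k,s)\ge k'/2$. The conditional mean of $k'$ is at least $(n/6)F(n^{-1/2})$.

The next example is noisy with probability $1/2$. By Lemma 5, it makes $\Omega(\sqrt n\,F(n^{-1/2}))$ crossings in expectation. Sum over $t$. ∎

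Part (a) matches Theorem 1(a). In part (b), taking $F$ uniform on $(0,2/\kappa)$, with $\kappa\ge2$, gives a $\kappa$-regular distribution with
$$\mathbf EN=\Omega\big(n\min(\kappa,\sqrt n)\big).$$
Together with Theorems 1(b) and 2, this shows that $n\min(\kappa,\sqrt n)$ is the correct order for wide examples in random order, for every $\kappa\ge2$.

Taking $F(z)=1/\ln(e/z)$ instead gives a single distribution, with bounded breakpoints and no finite atoms, for which $\mathbf EN=\Omega(n^{3/2}/\log n)$. The bound on the density therefore cannot be dropped from Theorem 1.

### 5.2 The constant in Theorem 2 is attained

Put $\delta=1/(4n)$ and $m=\lfloor n/6\rfloor$. Choose the following wide examples, with distinct breakpoints:

- $m$ *left voters* $(-\infty,u)$ with $|u+1|<\delta/n$;
- $m$ *right voters* $(l,\infty)$ with $|l-1|<\delta/n$;
- $n-2m$ *central* examples with $\delta<l<u<\delta+\delta/n$.

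Suppose a set $A$ of their hinges contains $r\ge1$ voters. Let $D$ be its number of left voters minus its number of right voters. At any central breakpoint $b$,
$$S_A(b)=D+rb+e,\qquad |e|<\delta .$$
Since $0<rb+e<1$, we obtain
$$S_A(b)>0\ \text{ if }D\ge0,\qquad S_A(b)<0\ \text{ if }D\le-1. \tag{7}$$
Each step of $D$ between $0$ and $-1$ thus crosses all the central breakpoints present, provided some voter was already there.

**Theorem 4.** In uniformly random order, this data set has
$$\mathbf EN=\Big(\sqrt{\frac{2\pi}{27}}+o(1)\Big)n^{3/2}.$$

*Proof.* Fix $\tau$ and a central breakpoint $b$. By (7), flipping a left voter changes $f_b$ when the other voters have $D=-1$. Flipping a right voter changes $f_b$ when the other voters have $D=0$ and at least one of them is present. The event that none is present has exponentially small probability.

In both cases, $D$ is a sum of $m-1$ independent differences of two Bernoulli variables, plus one independent term bounded by 1. Each difference has mean zero, variance $2q$ and maximal span one. By the local limit theorem, each of the two events has probability $(1+o(1))/\sqrt{4\pi mq}$. Summing over the $2m$ voters gives
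$$\operatorname{Inf}(f_b)\ge(1-o(1))\sqrt{\frac{n/3}{2\pi q}} .$$
There are $(4/3+o(1))n$ central breakpoints, so equality holds asymptotically in Lemma 4. Fatou's lemma applied to (4) gives the lower bound, and Theorem 2 gives the upper bound. ∎

### 5.3 Both hypotheses of Theorem 2 are needed

**Proposition 1.**

(a) There are $n$ wide examples and an order for which $N=\Omega(n^2)$.

(b) There are $n$ examples, not all wide, for which $\mathbf EN=\Omega(n^2)$ in uniformly random order.

*Proof.* (a) In the data set of Section 5.2, insert the central examples first, and then alternate right and left voters. By (7), every voter after the first crosses all $2(n-2m)$ central breakpoints.

(b) Merge each left voter with a different right voter into one example with $l\approx1$ and $u\approx-1$. For $\epsilon=2$, this is a valid target interval close to $(-1,1)$. The data set now has $n-\lfloor n/6\rfloor$ examples, and every large size has this form.

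Between examples we have $D=0$. The lower hinge of a merged example makes $D=-1$. By (7), each merged example after the first crosses all the central breakpoints present. A given central example precedes a given merged one with probability $1/2$, so $\mathbf EX\ge m(n-2m)-2n$. ∎

If the upper hinge is inserted first, the reflected data set proves (b). No other result depends on this convention.

## 6 Discussion and conclusions

We determined the number of pointer moves made by the MMIT solver with the squared hinge loss, according to whether the data are regular and whether their order is random. For a fixed regular distribution, the log-linear running time reported by Drouin et al. holds with high probability for every feature.

The explanation they suggested, a constant number of moves per limit, holds for regular wide examples in random order. It can fail by a logarithmic factor when a clean region of the feature is followed by a noisy one. Without regularity, random order improves the exponent for wide examples from $2$ to exactly $3/2$.

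Our lower bounds concern the pointer solver, and are not lower bounds for every split-finding algorithm. A balanced search tree that stores subtree sums of the hinge coefficients can locate each minimizer in $O(\log n)$ time by standard methods. Theorem 1 shows that this change gains at most a constant factor over the $O(n\log n)$ bound for a fixed regular distribution. Theorems 3(b) and 4 show that it can gain a polynomial factor otherwise, even for a feature unrelated to the labels.

Two questions remain open. The first is how Theorem 1 extends to distributions with unbounded support, such as Gaussian ones. The second is whether, in random order, the exponent $3/2$ also governs the number of changes in the set of active hinges when the leaves contain linear models.

## References

- G. Cauwenberghs and T. Poggio. Incremental and decremental support vector machine learning. *NIPS 13*, 2001.
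- A. Drouin, T. D. Hocking and F. Laviolette. Maximum margin interval trees. *NIPS*, 2017. arXiv:1710.04234.
- P. Erdős and G. A. Hunt. Changes of sign of sums of random variables. *Pacific J. Math.* 3:673–687, 1953.
- B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012. arXiv:0903.4817.
- T. D. Hocking. Finite sample complexity analysis of binary segmentation. arXiv:2410.08654, 2024.
- M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
- T. L. Nguyen and T. D. Hocking. Interval regression: a comparative study with proposed models. arXiv:2503.02011, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
- G. Rigaill, T. D. Hocking, F. Bach and J.-P. Vert. Learning sparse penalties for change-point detection using max margin interval regression. *ICML*, 2013.
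- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.
- R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity* 16, 2007.
- R. Siegmund-Schultze and H. von Weizsäcker. Level crossing probabilities I: one-dimensional random walks and symmetrization. *Adv. Math.*, 2007. arXiv:math/0406392.
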